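# On the Smallest Singular Value of Gaussian Designs with Constrained Adapted Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_N$ be the matrix with rows $x_i=\mu_i+w_i\in\mathbb R^d$, where the $w_i$ are independent standard Gaussian vectors and each $\mu_i$ is chosen from a set $K$ after $w_1,\dots,w_{i-1}$ are seen. It is known that $\sigma_{\min}(X_N)$ is at least of order $\sqrt N$ in the scalar case, and can be arbitrarily small when $K=\mathbb R^2$. What happens for the sets in between? We show that for every $K$, the worst-case value of $\mathbb E\sigma_{\min}(X_N)^2/N$ converges to a constant $\kappa(K)$ given by a scalar quantization problem. When only the direction of $\mu_i$ is constrained, the possible values of this constant are exactly $[0,\kappa_*]\cup\{1\}$, where $\kappa_*\approx0.595$. For directions in the plane, or along the moment curve in any dimension, a uniform lower bound exists if and only if the set of directions is porous. Its leading constant matches the centered case if and only if that set is lacunary of finite order.

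## 1 Introduction

Fix $d\ge2$ and a nonempty set $K\subseteq\mathbb R^d$. We study the process

$$x_i=\mu_i+w_i,\qquad \mu_i\in K,\qquad w_i\sim\mathcal N(0,I_d),\tag{1.1}$$

where the $w_i$ are independent and $\mu_i$ is a measurable function of $w_1,\dots,w_{i-1}$. We call such a sequence $(\mu_i)$ a *$K$-strategy*. Let $X_N$ have rows $x_1,\dots,x_N$, write $\sigma_{\min}(X_N)=\min_{\|v\|=1}\|X_Nv\|$, and define

$$f_N(K):=\inf_{K\text{-strategies}}\mathbb E\,\sigma_{\min}(X_N)^2 .$$

Tu [11] proved that for non-random means of any size, $\mathbb E\sigma_{\min}(X_N)\ge\sqrt{N-d}-\sqrt d-1$ when $N\ge2d$. For adapted means he proved a uniform bound in dimension one. He also showed that none exists in the plane, where $\mu_i=\rho x_{i-1}$ with $\rho$ large makes $\sigma_{\min}(X_N)$ arbitrarily small.

The standard lower bounds for dependent designs [4, 10, 12] avoid this example by using an upper bound on the size of the process. Chen, Qian, Rakhlin and Zhivotovskiy [3] recently found the same separation between one and two dimensions for scale-invariant self-normalized inequalities. They recover positive results by assuming that the conditional laws of the covariates are smooth.

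Tu's counterexample uses two resources, large means and a free choice of direction. We ask how much of the second is needed. The answer does not follow the usual notions of size. Suppose $\mu_i\in\mathbb R^2$ may have any length, but its slope must lie in a set $D$. Our results give:

| Slopes $D$ | Worst case |
|---|---|
| $\{2^{-n}:n\ge1\}$ | $f_N/N\to1$, as in the centered case |
| middle-thirds Cantor set | $f_N/N\to\kappa$, with $0<\kappa<0.6$ |
| $\{1/n:n\ge1\}$ | $f_N=0$ for every $N$ |

Section 2 determines $\lim f_N(K)/N$ for every $K$. Section 3 shows that for cones this limit never lies strictly between $\kappa_*$ and $1$. Section 4 gives the geometric classification behind the table. Throughout, $d$ is fixed as $N$ grows.

## 2 Arbitrary Constraint Sets

A strategy cannot predict $w_i$. However, the minimizing vector $v$ is selected last, so a strategy can keep several values of $\langle\mu_i,v\rangle$ available and choose among them after seeing $w_i$. The following definition records which values can be kept available indefinitely.

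An *alphabet* is a finite nonempty set $A\subset\mathbb R$. An *$(A,n,\varepsilon)$-tree* is a complete rooted tree of depth $n\ge0$ in which the edges leaving each inner node are labeled by the letters of $A$, one each. Each inner node $s$ carries a vector $\mu_s\in K$, each leaf carries a vector $v\in\mathbb R^d$, and

$$|\langle\mu_s,v\rangle-a|\le\varepsilon\quad\text{whenever } v \text{ lies below the edge } a \text{ of } s.$$

A tree can be truncated to any smaller depth, by giving each new leaf one of the leaf vectors below it.

We say that $K$ *spells* $A$ if $(A,n,\varepsilon)$-trees with unit leaves exist for all $n$ and all $\varepsilon>0$. With $g\sim\mathcal N(0,1)$, define

$$Q(A):=\mathbb E\operatorname{dist}(g,A)^2,\qquad \kappa(K):=\inf\{Q(A):K\text{ spells }A\}.$$

We use $Q$ for infinite sets too. Every $K$ spells $\{0\}$, using one vector $\mu$ and a unit $v\perp\mu$. Hence $\kappa(K)\le1$.

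**Theorem 2.1.** *Let $K\subseteq\mathbb R^d$ be nonempty. For every $N$,*

$$f_N(K)\le\kappa(K)N.\tag{2.1}$$

*For every $\eta>0$ there are $c,C>0$, depending only on $K$ and $\eta$, such that every $K$-strategy satisfies*

$$\mathbb P\{\sigma_{\min}(X_N)^2\le(\kappa(K)-\eta)N\}\le Ce^{-cN}\quad\text{for all }N.\tag{2.2}$$

*In particular, $f_N(K)/N\to\kappa(K)$.*

Thus no intermediate growth rate is possible. Either $\sigma_{\min}(X_N)$ is uniformly at least of order $\sqrt N$, or it can be made arbitrarily small at every $N$. The constants $c,C$ come from a compactness argument and are not explicit.

Our trees are variants of the mistake trees of Littlestone [6] and their real-valued analogues [9]. The proof of (2.2) borrows two ideas from online learning: predicting with a list of labels, as in Moran et al. [7], and turning a mistake bound into a small family of experts, as in Ben-David, Pál and Shalev-Shwartz [2].

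### 2.1 Proof of Theorem 2.1

We start with a standard Ramsey fact.

**Lemma 2.2.** *Color the leaves of an $(A,n_1+\dots+n_J,\varepsilon)$-tree with $J$ colors. For some $j$, its nodes and leaves contain an $(A,n_j,\varepsilon)$-tree whose leaves all have color $j$. The same holds for colorings of the inner nodes.*

*Proof.* Induct on the depth; depth zero is trivial. For a leaf coloring, pick any $j$ with $n_j\ge1$. For an inner coloring we may assume that every $n_j\ge1$, and we pick the color $j$ of the root. Apply the hypothesis to each subtree of the root, with $n_j$ lowered by one. If some subtree returns a color other than $j$, we are done. Otherwise, join the returned trees under the root. ∎

**The upper bound.** Suppose $K$ spells $A$. Color the unit leaves of a deep tree by the nearest point in an $\varepsilon$-net of the sphere. Lemma 2.2 gives an $(A,N,\varepsilon)$-tree whose leaves all lie within $\varepsilon$ of one unit vector $u$.

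The strategy starts at the root. At time $i$ it plays the vector at its current node, then follows the letter nearest to $g_i:=-\langle w_i,u\rangle$. The leaf $v$ reached at time $N$ satisfies

$$|\langle x_i,v\rangle|\le\operatorname{dist}(g_i,A)+\varepsilon(1+\|w_i\|),\qquad i\le N.$$

Therefore $f_N(K)\le N\big(\sqrt{Q(A)}+\varepsilon(1+\sqrt d)\big)^2$. Letting $\varepsilon\to0$ and optimizing over $A$ proves (2.1).

**The lower bound.** Write $\kappa=\kappa(K)$. Rounding each $\mu_i$ to within $\delta$, using a countable dense subset of $K$, changes $\sigma_{\min}(X_N)$ by at most $\delta\sqrt N$. After adjusting $\eta$, we may therefore assume that the means take countably many values. Every function of the means is then measurable.

*Step 1: Discretization.* For an integer $L\ge4$, let $G=L^{-1}\mathbb Z\cap[-L,L]$. Call $B\subseteq G$ *admissible* if it is empty, or if $(B,n,1/L)$-trees with unit leaves exist for all $n$. For a unit vector $u$, put

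$$\ell_L(w,u,B):=\mathbf 1\{\|w\|\le\sqrt L\}\,\min\Big\{\big(\operatorname{dist}(-\langle w,u\rangle,B)-2/\sqrt L\big)_+^2,\ L\Big\},$$

where the distance to the empty set is infinite. The expectation over $w\sim\mathcal N(0,I_d)$ does not depend on $u$. We claim that for large $L$,

$$\mathbb E\,\ell_L(w,u,B)\ge\kappa-\eta/2\quad\text{for every admissible }B.\tag{2.3}$$

Otherwise there are counterexamples $B_L$ with $L\to\infty$. By Arzelà–Ascoli, along a subsequence $\operatorname{dist}(\cdot,B_L)\to\operatorname{dist}(\cdot,B)$ pointwise for a closed, possibly empty, set $B$. Every alphabet $A\subseteq B$ is spelled by $K$: restrict the trees for $B_L$ to letters converging to those of $A$. Exhausting a dense subset of $B$ by such alphabets gives $Q(B)\ge\kappa$, which also holds if $B$ is empty. Fatou's lemma now gives $\liminf\mathbb E\ell_L(w,u,B_L)\ge\kappa$, a contradiction. Fix $L$ satisfying (2.3).

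*Step 2: Lists.* For a non-admissible $B\subseteq G$ and a nonempty $V\subseteq S^{d-1}$, let $h_B(V)$ be the largest $n$ for which there is a $(B,n,1/L)$-tree with leaves in $V$. This is finite and monotone in $V$. Let $h(V)$ be the sum of $h_B(V)$ over all non-admissible $B$, and put $h_0=h(S^{d-1})$. For $\mu\in K$, define

$$\begin{aligned}V(\mu,a)&:=\{v\in V:|\langle\mu,v\rangle-a|\le1/L\},\\ \Lambda(V,\mu)&:=\{a\in G:V(\mu,a)\ne\emptyset,\ h(V(\mu,a))=h(V)\},\end{aligned}$$

with $\Lambda(\emptyset,\mu)=\emptyset$.

The list $B=\Lambda(V,\mu)$ is always admissible. If it were not, monotonicity would give $h_B(V(\mu,a))=h_B(V)$ for every $a\in B$. Joining the corresponding trees under $\mu$ would produce a tree of depth $h_B(V)+1$ with leaves in $V$, which is impossible.

*Step 3: Union bound.* A *script* assigns values in $G$ to at most $h_0$ of the times $1,\dots,N$. There are at most $(1+N|G|)^{h_0}$ scripts. Given one, set $V_1=S^{d-1}$. Put $V_{i+1}=V_i(\mu_i,a)$ if time $i$ is assigned $a$, and $V_{i+1}=V_i$ otherwise. The admissible list $\Lambda_i=\Lambda(V_i,\mu_i)$ is determined by $w_1,\dots,w_{i-1}$.

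Given a realization and a unit vector $v$, build a script in time order as follows. If $|\langle\mu_i,v\rangle|\le L$ and the nearest grid point $a$ to $\langle\mu_i,v\rangle$ is not in $\Lambda_i$, assign $a$ to time $i$. The vector $v$ stays in $V_i$, and each assignment lowers $h(V_i)$. So there are at most $h_0$ assignments.

At an unassigned time, either $|\langle\mu_i,v\rangle|>L$ or $\langle\mu_i,v\rangle$ is within $1/L$ of $\Lambda_i$. If $\|u-v\|\le1/L$, both cases give $\langle x_i,v\rangle^2\ge\ell_L(w_i,u,\Lambda_i)$; the first uses $L-\sqrt L\ge\sqrt L$. Letting $u$ range over a $1/L$-net of size at most $(3L)^d$, we obtain

$$\sigma_{\min}(X_N)^2\ge\min_{u,\ \text{scripts}}\ \sum_{i=1}^N\ell_L(w_i,u,\Lambda_i)-h_0L.$$

For a fixed $u$ and script, the summands lie in $[0,L]$ and have conditional means at least $\kappa-\eta/2$. For $N\ge4h_0L/\eta$, the Azuma–Hoeffding inequality bounds the probability in (2.2) by

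$$(3L)^d(1+N|G|)^{h_0}\exp\big(-N\eta^2/(8L^2)\big).$$

This proves (2.2). ∎

## 3 Means of Unrestricted Magnitude

We now take $K$ to be a *cone*, meaning that $rK\subseteq K$ for all real $r$. Define

$$\kappa_*:=\min_{r\in\mathbb R}Q(\{0,r\})\approx0.595,$$

where the minimum is attained at $|r|\approx1.224$.

**Theorem 3.1.** *Let $K\subseteq\mathbb R^d$ be a cone. If $K$ spells $\{0,1\}$, then $\kappa(K)\le\kappa_*$. Otherwise $\kappa(K)=1$.*

So if adaptivity can remove any fixed fraction of $\sigma_{\min}(X_N)$ for large $N$, it can remove more than $22\%$, whatever the cone and the dimension. Theorem 4.3 below shows that $\kappa_*$ is sharp and that there are no other gaps.

### 3.1 Proof of Theorem 3.1

An *$A$-sequence of depth $n$* is a sequence of $(A,n,\varepsilon_k)$-trees with $\varepsilon_k\to0$. Its leaves need not be unit vectors. We suppress the index $k$, take all limits as $k\to\infty$, and pass to subsequences freely.

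One sequence *refines* another if each of its leaves is an affine combination of leaves of the other, with coefficients bounded in $k$. A linear functional $\phi$, which may depend on $k$, is *frozen* on a sequence if either $\phi(v)=0$ at all leaves, or there are numbers $c=c_k\neq0$ with $\phi(v)/c\to1$ at all leaves. Refinement is transitive and keeps frozen functionals frozen. It also preserves any relation $\phi(v)\to a$ that holds at all leaves.

**Lemma 3.2.** *Given $\phi$, every $A$-sequence of depth $2n$ is refined by an $A$-sequence of depth $n$ on which $\phi$ is frozen. Its inner nodes are among the original ones.*

*Proof.* For each node $s$ at depth $n$, fix a leaf $v_s$ below it. We may assume that either $\phi(v_s)=0$ for all $k$, or the ratio $\phi(v)/\phi(v_s)$ is defined and converges in $[-\infty,\infty]$ for each leaf $v$ below $s$. If for some $s$ all these limits equal $1$, take the subtree at $s$.

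Otherwise we make each $s$ a leaf on which $\phi$ vanishes. If $\phi(v_s)=0$, use $v_s$. If not, some $v$ below $s$ has a ratio $\rho$ bounded away from $1$, and we use $v_s+(v-v_s)/(1-\rho)$. This is a bounded affine combination of leaves below $s$, so it satisfies the constraints above $s$ with error tending to zero. ∎

**Lemma 3.3.** *A cone spells $A$ if and only if it has $A$-sequences of every depth.*

*Proof.* Only the "if" direction needs proof, and we may assume $A\ne\{0\}$ and $n\ge1$. Starting from depth $2^dn$, freeze all $d$ coordinates. They cannot all vanish, because some letter is nonzero. Hence $\|v\|/c\to1$ at all leaves, for some $c=c_k>0$. Normalize the leaves and multiply every $\mu_s$ by $c$. ∎

Since $\langle T\mu,v\rangle=\langle\mu,T^{\mathsf T}v\rangle$, it follows that for a cone $K$ and a linear map $T$,

$$\kappa(K)\le\kappa(TK),\quad\text{with equality if }T\text{ is injective.}\tag{3.1}$$

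The main step shows that any two letters can be replaced by $0$ and $1$.

**Lemma 3.4.** *Let $a\ne b$, and define $H(0)=0$ and $H(n+1)=d+1+2^{d+1}H(n)$. For a cone, every $\{a,b\}$-sequence of depth $H(n)$ is refined by a $\{0,1\}$-sequence of depth $n$.*

*Proof.* The case $n=0$ is trivial. Given depth $H(n+1)$, follow the letter $a$ for $d+1$ steps, meeting vectors $\mu_1,\dots,\mu_{d+1}$. Let $\mathcal T_0$ be the subtree at the end of this path, and let $\mathcal T_i$ be the subtree below the edge $b$ of its $i$-th node. By truncation and Lemma 3.2, refine each of them to depth $H(n)$ so that all the functionals $\langle\mu_j,\cdot\rangle$ are frozen on it.

Pick a leaf $v_i$ of each $\mathcal T_i$, and set

$$M_{ij}=\langle\mu_j,v_i-v_0\rangle,\qquad1\le i,j\le d+1.$$

This matrix has rank at most $d$. Also $M_{ij}\to0$ for $j<i$, and $M_{ii}\to b-a$. If all entries were bounded, we would have $0=\det M\to(b-a)^{d+1}$. Since $\langle\mu_j,v_0\rangle\to a$, there are therefore $i,j$ for which $c=\langle\mu_j,v_i\rangle$ satisfies $|c|\to\infty$ along a subsequence.

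The vector $\mu=\mu_j/c$ lies in $K$. On $\mathcal T_0$ we have $\langle\mu,v\rangle\to0$. On $\mathcal T_i$ we have $\langle\mu,v\rangle\to1$, because $\mu_j$ is frozen there. Apply the induction hypothesis to $\mathcal T_0$ and $\mathcal T_i$, and join the results under $\mu$. ∎

A cone that spells $\{0,1\}$ spells every $\{0,r\}$, so $\kappa(K)\le\kappa_*$. Conversely, suppose $\kappa(K)<1$. Since $Q(\{a\})=1+a^2$, the cone spells an alphabet with at least two letters, and hence a two-letter subset of it. By Lemmas 3.3 and 3.4, it spells $\{0,1\}$. ∎

## 4 Directions Along a Curve

For a nonempty $D\subseteq[-1,1]$, consider the cone

$$K_D:=\{r(1,\theta,\dots,\theta^{d-1}):r\in\mathbb R,\ \theta\in D\}.$$

For $d=2$ this loses no generality. A planar cone that is not dense is an invertible linear image of some $K_D$, so (3.1) applies. A dense one contains $K_D$ for a dense $D$, and so has $\kappa=0$ by the theorem below.

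We need three notions about subsets of the line.

- $D$ is *$\alpha$-porous* if every bounded interval $I$ contains an open interval of length $\alpha|I|$ disjoint from $D$. It is *porous* if this holds for some $\alpha>0$.
- A set is *lacunary of order $0$* if it has at most one point. It is *lacunary of order $n+1$* if, for some $\theta_*\in\mathbb R$, its intersection with each one-sided *shell* $\{2^j\le\pm(\theta-\theta_*)<2^{j+1}\}$, $j\in\mathbb Z$, is lacunary of order $n$.
- A *slope tree* in $D$ with alphabet $B$ has a pair $(r_s,\theta_s)\in\mathbb R\times D$ at each inner node and a point $t\in D$ at each leaf. It has accuracy $\varepsilon$ if $|r_s(t-\theta_s)-b|\le\varepsilon$ whenever $t$ lies below the edge $b$ of $s$. We call $B$ a *pattern* of $D$ if such trees exist for every depth and accuracy.

Write $B^m=\{b^m:b\in B\}$.

**Theorem 4.1.** *For every $d\ge2$,*

$$\kappa(K_D)=\inf\{Q(B^m):B\text{ is a pattern of }D,\ 1\le m\le d-1\}.\tag{4.1}$$

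*Moreover, $\kappa(K_D)>0$ if and only if $D$ is porous, and $\kappa(K_D)=1$ if and only if $D$ is lacunary of finite order.*

Finite-order lacunarity is also the dividing line for the existence of planar Kakeya-type sets with prescribed directions. See Bateman [1], and Kroc, Lee and Pramanik [5] for a corrected formulation and proof. We do not use these results, but our argument with clusters below is a version of Bateman's splitting-number argument.

For general cones with $d\ge3$, we do not have a geometric criterion simpler than Theorem 2.1. As in the theory of directional maximal operators [8], projections matter. If $(q_j)$ enumerates the rationals in $[-1,1]$, the directions of $(1,q_j,2^j)$ converge geometrically to a single point. Yet their cone has $\kappa=0$, by (3.1) and Theorem 4.1.

In the plane, porosity gives a non-asymptotic counterpart of Tu's scalar bound [11, Theorem 3.2], with the optimal power of $\alpha$ in the threshold.

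**Theorem 4.2.** *Let $d=2$. There are universal constants $c,C>0$ such that if $D$ is $\alpha$-porous, every $K_D$-strategy satisfies*

$$\mathbb P\{\sigma_{\min}(X_N)^2\le c\alpha^3N\}\le e^{-c\alpha N}\quad\text{for all }N\ge2.$$

*For every $\alpha\le1/27$, some $\alpha$-porous $D$ has $f_N(K_D)\le C\alpha^3N$ for all $N$.*

Finally, we determine which constants occur.

**Theorem 4.3.** *For every $d\ge2$, the values of $\kappa$ on cones in $\mathbb R^d$ form exactly the set $[0,\kappa_*]\cup\{1\}$.*

### 4.1 Proof of Theorem 4.1

We first relate patterns to magnified copies of $D$.

**Lemma 4.4.** *(i) Suppose that for every open interval $I$ meeting $D$, there are $r\ne0$ and $\theta\in D$ with $B\subseteq r((D\cap I)-\theta)$. Then the alphabet $B$ is a pattern of $D$.*

*(ii) If $B$ is a pattern and $|B|\ge2$, there are $\theta_k\in D$ and $|r_k|\to\infty$ such that $\operatorname{dist}(b,r_k(D-\theta_k))\to0$ for every $b\in B$.*

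*Proof.* For (i), we build trees with leaves in $D\cap I$ by induction on the depth. Put $(r,\theta)$ at the root. Below the letter $b$, recurse in the open interval $\{t\in I:|r(t-\theta)-b|<\varepsilon\}$, which meets $D$.

For (ii), let $\gamma$ be the smallest gap in $B$, and take a tree of depth two and accuracy $\varepsilon\le\gamma/4$. At the root $|r|\ge\gamma/4$, since $\operatorname{diam}D\le2$. Comparing two leaves below a child $(r',\theta')$ gives $|r'|\ge\gamma|r|/(4\varepsilon)$. Use $(r',\theta')$ and let $\varepsilon\to0$. ∎

Since singletons have $Q\ge1$ and $\{0\}$ is always a pattern, (4.1) follows from the next lemma.

**Lemma 4.5.** *Let $|A|\ge2$. Then $K_D$ spells $A$ if and only if $A=B^m$ or $A=-B^m$ for a pattern $B$ and some $1\le m\le d-1$.*

*Proof.* Identify a leaf with a polynomial $p$ of degree at most $d-1$, so that $\langle\mu_s,p\rangle=r_sp(\theta_s)$. Given a slope tree, use the polynomials $\theta\mapsto\pm(t-\theta)^m$ and the multipliers $r_s^m$, and discard repeated letters. With Lemma 3.3, this proves the "if" direction.

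For the converse we use $A$-sequences, and write $y\sim z$ when $y/z\to1$.

*Step 1: Nodes lie near roots.* Suppose the $d$ Taylor coefficients at a point $\theta_0$, which may depend on $k$, are frozen on an $A$-sequence. Let $s$ be an inner node and put $z=\theta_s-\theta_0$. The functional $p\mapsto p(\theta_s)$ is not frozen along any subsequence, since $r_sp(\theta_s)$ has different limits at different leaves. In particular, $z\ne0$ and the leaves are nonzero.

Let $M$ be the largest absolute coefficient of $x\mapsto p(\theta_0+zx)$ for one fixed leaf. Along a subsequence,

$$p(\theta_0+zx)/M\to P(x),\tag{4.2}$$

with the same nonzero polynomial $P$ for all leaves. We must have $P(1)=0$, again because $p(\theta_s)$ is not frozen. Let $m$ be the multiplicity of this zero. By Hurwitz's theorem, each leaf has exactly $m$ complex roots $\zeta$, counted with multiplicity, such that $\zeta-\theta_0\sim z$.

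*Step 2: Preparing the tree.* Take a very deep $A$-sequence with root $s$. In each subtree of the root, freeze the Taylor coefficients at $\theta_s$ and fix one leaf. By Step 1, each inner node $s'$ of that subtree can be colored by a root $\zeta$ of the fixed leaf with $\zeta-\theta_s\sim\theta_{s'}-\theta_s$. There are at most $d-1$ colors, so Lemma 2.2 leaves a deep subtree of one color.

Repeat this procedure inside each resulting subtree. Later refinements preserve what was arranged earlier. We obtain $A$-sequences of any depth in which, for every edge $e$ from a node $s$ to an inner node $s'$:

- the Taylor coefficients at $\theta_s$ are frozen below $e$;
- every inner node $s''$ below $e$ satisfies $\theta_{s''}-\theta_s\sim\theta_{s'}-\theta_s$.

Say that $e$ *captures* a root $\zeta$ if $\zeta-\theta_s\sim\theta_{s'}-\theta_s$. By Step 1, it captures the same number $m_e\in\{1,\dots,d-1\}$ of roots of each leaf below it. By the second property, a root captured by a lower edge is also captured by $e$. Thus $m_e$ is non-increasing along paths.

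*Step 3: Constant multiplicity.* Fix $n$ and start at an edge of the root. Whenever an edge in the next $n$ levels has smaller $m_e$, move to it. After at most $d-2$ moves we reach an edge $e$ below which $m_e=m$ stays constant for $n$ levels.

For a leaf $p$ below $e$, write $p(\theta)=\tilde p(\theta)\prod_{j=1}^m(\zeta_j-\theta)$, where the $\zeta_j$ are the roots captured by $e$. Apply (4.2) at the edge $e$ and divide out these factors. At every inner node $s$ below $e$, this gives

$$\tilde p(\theta_s)\sim c:=\frac{MP^{(m)}(1)}{m!\,(-z)^m},$$

and $c$ does not depend on the leaf or the node.

Cut the tree $n$ levels below $e$, and give each new leaf its own point $t\in D$. Every edge on the path to it captures all $m$ of these roots, for any original leaf $p$ beneath it. So for $t$ below the edge $a$ of $s$, we have $p(\theta_s)\sim c(t-\theta_s)^m$, and hence

$$r_sc\,(t-\theta_s)^m\to a.$$

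Use $|r_sc|^{1/m}$ as the new multiplier at $s$. Along a subsequence, the node then satisfies the slope-tree constraints, with error tending to zero, for an alphabet $B_s$ with $A=\pm B_s^m$.

There are finitely many possible pairs $(m,B_s)$. Lemma 2.2 makes $B_s$ the same at all nodes of a deep subtree, and some pair occurs for arbitrarily large depths. This gives the required pattern. ∎

**Porosity.** By Lemma 4.4(i), every alphabet is a pattern of $[-1,1]$. If $D$ is not porous, then for each $\delta>0$ some affine image of $D$ is $\delta$-dense in $[-1,1]$. A finite slope tree in $[-1,1]$ can be perturbed into such an image and mapped back to $D$. Hence every alphabet is a pattern of $D$, and $\kappa(K_D)=0$.

Now let $D$ be $\alpha$-porous. By Lemma 4.4(ii), every pattern $B$ with $|B|\ge2$ misses an open interval of length $\alpha$ in $[1,2]$. For odd $m$, the set $B^m$ then misses an interval of length $\alpha$ in $[1,2^m]$. For even $m$, it misses the negative half-line. In both cases $Q(B^m)$ is bounded below by a positive number depending only on $\alpha$ and $d$.

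**Lacunarity.** By Theorem 3.1 and Lemma 4.5, $\kappa(K_D)<1$ if and only if $\{0,1\}$ is a pattern of $D$.

We first show that a $\{0,1\}$ slope tree of depth $2n+1$ and accuracy $1/10$ cannot have its leaves in a lacunary set of order $n$. This is clear for $n=0$. For $n\ge1$, the leaves of the two subtrees of the root lie in intervals of length $0.2/|r|$, at distance $0.8/|r|$ from each other. One of these intervals is farther from $\theta_*$ than its own length, so it meets at most two adjacent shells. Its two subtrees have leaves in disjoint intervals, and one of these lies in a single shell. That subtree has depth $2n-1$, contradicting the induction hypothesis.

For the converse, fix $\varepsilon>0$. A *cluster* of depth $0$ is a point. A cluster of depth $n+1$ is a union of two clusters $F_0,F_1$ of depth $n$ whose diameters are both less than $\varepsilon\operatorname{dist}(F_0,F_1)$. A cluster in $D$ gives a $\{0,1\}$ slope tree of accuracy $\varepsilon$: at each split, choose $\theta\in F_0$, $\theta'\in F_1$ and $r=1/(\theta'-\theta)$.

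Let $L>1/\varepsilon$ be an integer. It suffices to show that a set $E$ with no cluster of depth $n+1$ is lacunary of order $nL$. For $n=0$, such a set has at most one point. For $n\ge1$, enlarge the convex hull of each depth-$n$ cluster $F\subseteq E$ by $\operatorname{diam}(F)/\varepsilon$ on both sides. These compact intervals intersect pairwise, so they share a point $\theta_*$. If there are no such clusters, take any $\theta_*$.

Cut each shell around $\theta_*$ into $L$ equal intervals. No piece contains a depth-$n$ cluster, since its enlargement would miss $\theta_*$. By induction, $E$ has order $(n-1)L$ in each piece. Two sets of order $j$ on opposite sides of a point have a union of order $j+1$. Therefore $E$ has order $nL-1$ in each shell, and order $nL$ overall. ∎

### 4.2 Proof of Theorem 4.2

Consider two consecutive rows, called $x_1,x_2$, and condition on everything before them. Write $x_1=(y,z)$. With probability bounded below by a universal constant, $|y|\ge1$.

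Given $y$, the set $yD$ misses an interval of length $\alpha$ within distance one of the mean of $z$. With probability at least a constant times $\alpha$, the variable $z$ falls in the middle half of that interval. In that event, every $\mu_2=r(1,\theta)\in K_D$ satisfies

$$|\det(x_1,\mu_2)|=|r|\,|y\theta-z|\ge\alpha|r|/4\ge\alpha\|\mu_2\|/6.$$

Now condition on $x_1$, which determines $\mu_2$. With universal positive probability, $\|w_2\|\le2$, and $\det(x_1,w_2)$ has magnitude at least $\|x_1\|$ and does not oppose $\det(x_1,\mu_2)$ in sign. The smallest singular value of the two rows is then at least

$$\frac{|\det(x_1,x_2)|}{\|x_1\|+\|x_2\|}\ge\frac{\alpha\|\mu_2\|/6+\|x_1\|}{\|\mu_2\|+3\|x_1\|}\ge\frac\alpha6 .$$

The smallest eigenvalue is superadditive. So each of the $\lfloor N/2\rfloor$ disjoint pairs of rows contributes at least $\alpha^2/36$ to $\sigma_{\min}(X_N)^2$, with conditional probability at least $c_0\alpha$ for a universal $c_0>0$. The number of such pairs dominates a binomial variable, and the Chernoff bound proves the first claim.

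For the second claim, put $\beta=9\alpha\le1/3$ and $\lambda=(1-\beta)/2$. Let $D\subseteq[0,1]$ be the Cantor set obtained by repeatedly removing the middle fraction $\beta$.

This set is $\alpha$-porous. If $|I|>3$ or the middle third of $I$ misses $D$, then $I$ contains a gap of length $|I|/3$. Otherwise $I$ contains a construction interval of length at least $|I|/9$, together with its central gap.

Summing over gaps gives

$$\int_0^1\operatorname{dist}(x,D)^2\,dx=\sum_{j\ge0}2^j(\beta\lambda^j)^3/12\le\beta^3.$$

The point $\theta=\lambda/(1+\lambda)\in D\cap[1/4,1/3]$ satisfies $\theta+\lambda^2(D-\theta)\subseteq D$. Hence the sets $E_j=\lambda^{-2j}(D-\theta)$ increase, and the convex hull of $E_j$ contains $[-4^{j-1},4^{j-1}]$. By self-similarity and Lemma 4.4(i), every alphabet contained in some $E_j$ is a pattern. Integrating over successive hulls,

$$\kappa(K_D)\le Q\Big(\bigcup_{j\ge0}E_j\Big)\le\beta^3\Big(1+\sum_{j\ge1}3^{6j}\exp(-16^{j-2}/2)\Big)\le C\alpha^3.$$

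Now apply (2.1). ∎

### 4.3 Proof of Theorem 4.3

By Theorem 3.1 and (3.1), it suffices to attain each value with $d=2$. The sets $D=[-1,1]$ and $D=\{0\}$ give $0$ and $1$.

For an alphabet $A$ with $|A|\ge2$, define

$$D_A:=\Big\{\sum_{j\ge J}a_j2^{-j^2}:a_j\in A\Big\},\qquad q(A):=\min_{a\in A}\ \inf_{r\in\mathbb R}Q(r(A-a)).$$

Take $J$ so large that $D_A\subseteq[-1,1]$, and that two sums whose digits first differ at place $j$ have difference

$$(a_j-a_j')\,2^{-j^2}(1+e),\qquad|e|\le2^{-j}.\tag{4.3}$$

We claim that $\kappa(K_{D_A})=q(A)$. Varying a single late digit shows, by Lemma 4.4(i), that each $r(A-a)$ is a pattern.

Conversely, let $B$ be a pattern with $|B|\ge2$, and take $r_k,\theta_k$ from Lemma 4.4(ii). For each nonzero $b\in B$, choose $t_k\in D_A$ with $r_k(t_k-\theta_k)\to b$. Let $j_k$ be the first place where $t_k$ and $\theta_k$ differ. By (4.3), $|r_k|2^{-j_k^2}$ is bounded away from zero and infinity. Therefore $j_k\to\infty$, and for large $k$ it does not depend on $b$. Pass to a subsequence on which $r_k2^{-j_k^2}\to r$ and the digits at place $j_k$ are constant. Then $B\subseteq r(A-a)$ for some $a\in A$, and the claim follows from (4.1).

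In particular, $A=\{0,1\}$ attains $\kappa_*$. For the remaining values, fix $n\ge2$ and let $A_\tau=\{\tau,\tau^2,\dots,\tau^n\}$ with $0<\tau<1$. Each set $r(A_\tau-\tau^i)$ contains $0$. By dominated convergence, its $Q$-value extends continuously to $(\tau,r)\in(0,1)\times[-\infty,\infty]$. Hence $q(A_\tau)$ is continuous in $\tau$, and it is at most $\kappa_*$.

As $\tau\to0$, the ratio of any two nonzero elements of $A_\tau-\tau^i$ tends to $0$, $1$ or $\pm\infty$. So any limit of rescalings of this set consists of $0$ and at most one other finite point. It follows that $q(A_\tau)\to\kappa_*$.

As $\tau\to1$, the set $(A_\tau-\tau^i)/(1-\tau)$ tends to $\{i-j:1\le j\le n\}$. Thus $\limsup_{\tau\to1}q(A_\tau)\le q(\{1,\dots,n\})$. The right side tends to zero as $n\to\infty$, as one sees by taking $a=\lceil n/2\rceil$ and $r=n^{-1/2}$. The intermediate value theorem now gives every value in $(0,\kappa_*)$. ∎
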